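\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rk}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sL}{\overline{\sigma}}
\newcommand{\BL}{\overline{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vopt}{V^{\mathrm{opt}}_\vartheta(\sigma,\sL)}

\begin{document}

\title{Efficient estimation in a two-factor model: a short proof by regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
F\'eron, Gruet and Hoffmann constructed an efficient one-step estimator of the time to maturity parameter in a two-factor HJM model with stochastic volatility. We give a short and elementary proof of their theorem, for the same estimator. Regressing one contract on the spread between the two contracts makes the model linear. The efficient score then follows by parity, and the limit law follows from the orthogonality of martingale increments and the central limit theorem for i.i.d.\ vectors. The volatility has to be estimated consistently, but at no particular rate. As a result, the smoothness assumptions on the drifts and volatilities can be dropped.
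\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and setting}

This paper concerns the estimation of a scalar parameter in the volatility of a discretely observed diffusion, when the rest of the volatility is random and unknown. The model is of Heath--Jarrow--Morton type \cite{HJM}. Two-factor models of this kind describe electricity forward prices, which fluctuate more as delivery approaches; see Kiesel \emph{et al.}~\cite{KSB}.

Let $B$ and $\BL$ be independent $(\cF_t)$-Brownian motions on $(\Omega,\cF,(\cF_t)_{t\geq0},\P)$, and let
\begin{equation}\label{model}
X_t^j=X_0^j+\int_0^t b_s^j\,ds+\int_0^t e^{-\vartheta(T_j-s)}\sigma_s\,dB_s+\int_0^t\sL_s\,d\BL_s,\qquad j=1,2,
\end{equation}
with $b^j,\sigma,\sL$ c\`adl\`ag and adapted. The dates $0<T\leq T_1<T_2$ are fixed and known. The aim is to estimate $\vartheta>0$ from the increments $\Delta_i^nX=X_{t_i}-X_{t_{i-1}}$, $1\leq i\leq n$, where $t_i=i\Delta_n$ and $\Delta_n=T/n\to0$.

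The main theorem of F\'eron, Gruet and Hoffmann \cite[Theorem~3]{FGH} identifies the efficient score for $\vartheta$, and shows that a one-step estimator built on it is asymptotically mixed normal with the optimal variance. Theirs is the only proof we know of. It uses a limit theorem for a preliminary estimator, convergence rates for spot volatility estimators and an explicit projection of the Gaussian score. These are combined with Girsanov's theorem, Le Cam's discretisation device and Jacod's stable limit theorem for triangular arrays.

Our starting point is that \eqref{model} is a linear regression. Regressions between semimartingales were studied by Barndorff-Nielsen and Shephard \cite{BNS} and by Mykland and Zhang \cite{MZ}. The closest work in that direction is by Li, Todorov and Tauchen \cite{LTT}, who obtain the efficiency bound for a constant slope. They attain it with a different estimator, a weighted average over blocks, which they analyse by extending the limit theory of integrated volatility functionals. Rei\ss, Todorov and Tauchen \cite{RTT} normalise by variance estimates taken from the past in order to keep a martingale structure; this idea also appears in \cite{FGH}, and we rely on it. For independent data, Carroll \cite{Car} and Robinson \cite{Rob} showed that estimating regression weights nonparametrically costs nothing asymptotically.

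\subsection{Main result and organisation of the paper}

In Section~\ref{sec:est} we recall the estimators of \cite{FGH}, rewrite them in regression coordinates, and state Theorem~\ref{thm}. It contains both parts of \cite[Theorem~3]{FGH}, under weaker hypotheses. The proof is in Section~\ref{sec:proofs}, and it is short for three reasons.
\begin{enumerate}
\item The score for the slope is odd in the regression error, while the nuisance scores are even. No projection has to be computed.
\item The preliminary estimator is ordinary least squares, and the efficient score is affine in the slope up to a scalar factor. This gives an exact formula for the error of the one-step estimator.
\item The leading term of that formula is a martingale transform. By the $L^2$ isometry, consistent weights have the same effect as the true ones, so no rate is needed.
\end{enumerate}
We use no result of \cite{FGH} and no limit theorem for semimartingales. The tools are basic properties of stochastic integrals (including the Burkholder--Davis--Gundy inequality), Slutsky's lemma and the central limit theorem for i.i.d.\ vectors. Two lemmas of a standard kind are proved in full in Section~\ref{sec:app}.

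\section{Construction of the estimators and convergence result}\label{sec:est}

\subsection{Preliminary estimation of $\vartheta$}

\subsubsection*{Regression coordinates}
Set
\[
\beta(\theta)=\frac1{e^{\theta(T_2-T_1)}-1},\qquad u_i=\frac{\Delta_i^nX^1-\Delta_i^nX^2}{\Delta_n^{1/2}},\qquad y_i=\frac{\Delta_i^nX^2}{\Delta_n^{1/2}}.
\]
The map $\beta$ is a diffeomorphism of $(0,\infty)$. Since $\beta(\vartheta)(e^{-\vartheta T_1}-e^{-\vartheta T_2})=e^{-\vartheta T_2}$, model \eqref{model} gives
\begin{equation}\label{reg}
y_i=\beta(\vartheta)u_i+\eps_i,\qquad
u_i=\Delta_n^{-1/2}\int_{t_{i-1}}^{t_i}(f_t\,dt+a_t\,dB_t),\qquad
\eps_i=\Delta_n^{-1/2}\int_{t_{i-1}}^{t_i}(g_t\,dt+\sL_t\,d\BL_t),
\end{equation}
where $a_t=(e^{-\vartheta T_1}-e^{-\vartheta T_2})e^{\vartheta t}\sigma_t$, $f=b^1-b^2$ and $g=b^2-\beta(\vartheta)f$.

\subsubsection*{The preliminary estimator}
In \cite{FGH}, $\widehat\vartheta_{2,n}$ is the solution $\theta>0$ of
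\[
\frac{(e^{-\theta T_2}-e^{-\theta T_1})^2}{e^{-2\theta T_2}-e^{-2\theta T_1}}
=\frac{\sum_{i}(\Delta_i^nX^2-\Delta_i^nX^1)^2}{\sum_{i}\big((\Delta_i^nX^2)^2-(\Delta_i^nX^1)^2\big)},
\]
and is $0$ if there is no solution. The left side equals $-1/(1+2\beta(\theta))$. The right side equals $-1/(1+2\widehat\beta_n)$, where $\widehat\beta_n=\sum_iu_iy_i/\sum_iu_i^2$ is the least squares slope. Hence
\begin{equation}\label{ols}
\widehat\vartheta_{2,n}=\beta^{-1}(\widehat\beta_n)\quad\text{on }\{\widehat\beta_n>0\}.
\end{equation}
This estimator is then rounded down to a multiple of $\Delta_n^{1/2}$ in \cite{FGH}. It enters the construction twice. To allow rounding in both places, in one or in neither, we let $\theta_n$ and $\theta_n'$ be any two statistics within distance $\Delta_n^{1/2}$ of $\widehat\vartheta_{2,n}$.

\subsection{Estimation of the volatility process $\sL$}

Fix constants $0<\tilde c<c$, bandwidths $h_n>0$ and thresholds $\varpi_n>0$. For $x=(x_1,\dots,x_n)$, define the backward moving average
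\[
(K_nx)_i=\frac{\Delta_n}{h_n}\sum_{l\geq1:\ 0<i-l\leq h_n/\Delta_n}x_l .
\]
The local realised variances of $X^1$ and $X^2$ are $v^{(1)}=K_n((y+u)^2)$ and $v^{(2)}=K_n(y^2)$. The estimator of $\sL^2_{t_{i-1}}$ in \cite{FGH} is the value at $\theta=\max(\theta_n',\varpi_n)$ of
\begin{equation}\label{spot}
\frac{e^{-2\theta T_1}v_i^{(2)}-e^{-2\theta T_2}v_i^{(1)}}{e^{-2\theta T_1}-e^{-2\theta T_2}}
=v_i^{(2)}+\beta(2\theta)\big(v_i^{(2)}-v_i^{(1)}\big),
\end{equation}
followed by a truncation. We write $\mu_i(\theta)$ for the point of $[\tilde c^2,c^2]$ nearest to \eqref{spot}, so that the truncated estimator is $\widehat\mu_i=\mu_i(\max(\theta_n',\varpi_n))$.

\subsection{Efficient estimation of $\vartheta$}

\subsubsection*{The Gaussian experiment}
Given $\alpha>0$, let $\Sigma(c,\tilde c)$ be the set of pairs of deterministic functions $\sigma,\sL:[0,T]\to[\tilde c,c]$ with $(\sigma_t^2-\sigma_s^2)^2+(\sL_t^2-\sL_s^2)^2\leq c|t-s|^{2\alpha}$ for all $s,t$. The experiment $\mathcal E^n$ consists of the increments of \eqref{model} when $b^j=0$ and $(\sigma,\sL)\in\Sigma(c,\tilde c)$. A \emph{nuisance score} is the score, at fixed $\vartheta$, of a differentiable path in $\Sigma(c,\tilde c)$ starting from $(\sigma,\sL)$. The \emph{efficient score} is the score for $\vartheta$ minus its orthogonal projection on the closed linear span of the nuisance scores \cite[Section~25.4]{vdV}.

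\subsubsection*{The one-step estimator}
For $\theta,\mu>0$ and $r=e^{-\theta(T_2-T_1)}$, put
\[
\widetilde\ell^{\,i}_{\theta,\mu}=\frac{(\Delta_i^nX^2-\Delta_i^nX^1)(\Delta_i^nX^2-r\Delta_i^nX^1)\,r\,(T_2-T_1)}{(1-r)^3\Delta_n\,\mu}.
\]
Since $\beta(\theta)=r/(1-r)$ and $\beta'(\theta)=-(T_2-T_1)r/(1-r)^2$, this simplifies to
\begin{equation}\label{score}
\widetilde\ell^{\,i}_{\theta,\mu}=\beta'(\theta)\,u_i\big(y_i-\beta(\theta)u_i\big)/\mu .
\end{equation}
With $\cI_n=\{i\leq n: t_{i-1}\geq h_n\}$, the estimator of \cite{FGH} is
\[
\widetilde\vartheta_{2,n}=\theta_n+\frac{\sum_{i\in\cI_n}\widetilde\ell^{\,i}_{\theta_n,\widehat\mu_i}}{\sum_{i\in\cI_n}\big(\widetilde\ell^{\,i}_{\theta_n,\widehat\mu_i}\big)^2}.
\]
It may be given any value when $\theta_n\leq0$ or the denominator vanishes. The proof will show that this event has probability tending to $0$.

\subsubsection*{Convergence result}

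\begin{assumption}\label{ass}
Almost surely, $\int_0^T\sigma_t^2\,dt>0$ and $\tilde c\leq\sL_t\leq c$ for all $t\in[0,T]$. The deterministic tuning sequences satisfy $h_n\to0$, $h_n/\Delta_n\to\infty$ and $\varpi_n\to0$.
\end{assumption}

For a random variable $V\geq0$, we write $\cN(0,V)$ for $V^{1/2}N$, where $N$ is standard Gaussian, defined on an extension of the probability space and independent of $\cF$.

\begin{thm}\label{thm}
\leavevmode
\begin{enumerate}
\item In $\mathcal E^n$, the efficient score for $\vartheta$ of the $i$th increment is $\widetilde\ell^{\,i}_{\vartheta,\mu}$ with $\mu=\Delta_n^{-1}\int_{t_{i-1}}^{t_i}\sL_t^2\,dt$.
\item In model \eqref{model}, under Assumption~\ref{ass},
\[
\Delta_n^{-1/2}\big(\widetilde\vartheta_{2,n}-\vartheta\big)\to\cN\big(0,\Vopt\big)
\]
stably in law, where
\[
\Vopt=\frac{(e^{\vartheta T_2}-e^{\vartheta T_1})^2}{(T_2-T_1)^2}\Big(\int_0^T\frac{e^{2\vartheta t}\sigma_t^2}{\sL_t^2}\,dt\Big)^{-1}.
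\]
\end{enumerate}
\end{thm}

\begin{rk}
The hypotheses of \cite[Theorem~3]{FGH} imply Assumption~\ref{ass}. They require $(\sigma,\sL)\in\Sigma(c,\tilde c)$ almost surely with $\alpha>1/2$, drifts of $L^2$-regularity greater than $1/2$, and $h_n=\Delta_n^{1/(2\alpha+1)}$. Here the coefficients may be rough or have jumps, and the bandwidth need not depend on their regularity. In particular we cover the exponent $\alpha=1/2$, which is left unproved in \cite[Section~3.2]{FGH}.
\end{rk}

\begin{rk}
We have corrected three misprints in the definitions of \cite{FGH}, in accordance with the proofs given there. The averaging window is printed with $(i-1)/n$ in place of $t_{i-1}$. The bounds defining $\Sigma(c,\tilde c)$ are displayed for $\sigma$ only, but are used for $\sL$ too. The truncation is printed as $\max(\min(\cdot,\tilde c^2),c)$, which we read as truncation to $[\tilde c^2,c^2]$. Part (2) holds for truncation to any compact interval of $(0,\infty)$ containing the values of $\sL^2$.
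\end{rk}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries: localisation and arrays}\label{sec:prelim}

\subsubsection*{Localisation}
Recall that $Z_n\to Z$ \emph{stably} if $\E[Y\varphi(Z_n)]\to\E[Y\varphi(Z)]$ for all bounded $\cF$-measurable $Y$ and all bounded Lipschitz $\varphi$. Slutsky's lemma takes the following form: if also $Y_n\to Y$ in probability on $(\Omega,\cF,\P)$, then $(Y_n,Z_n)\to(Y,Z)$ stably, and the continuous mapping theorem applies to the pair \cite[Section~2.2.1]{JP}.

Truncating $b^1,b^2,\sigma$ at $\pm k$ preserves Assumption~\ref{ass}. It changes neither the data nor the limit on the event that these processes stay in $[-k,k]$ up to time $T$. The probability of this event tends to $1$ as $k\to\infty$. We therefore assume that all coefficients are bounded.

\subsubsection*{Arrays}
An \emph{array} is a random vector $x=(x_1,\dots,x_n)$, given for each $n$. We identify it with the process equal to $x_i$ on $[t_{i-1},t_i)$. Let $\|\cdot\|_p$ be the norm of $L^p(\P\otimes dt)$ on $\Omega\times[0,T)$, let $\int$ stand for $\int_0^T\cdot\,dt$, and put
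\[
S_n(x)=\Delta_n^{1/2}\sum_{i=1}^nx_i=\Delta_n^{-1/2}\int x .
\]
We call $z$ a \emph{martingale array} if $z_i\in L^2(\cF_{t_i})$ and $\E[z_i\,|\,\cF_{t_{i-1}}]=0$. In that case, by orthogonality,
\begin{equation}\label{iso}
\E\big[S_n(z)^2\big]=\|z\|_2^2 .
\end{equation}

For two sequences of processes, write $x\approx x'$ if both are bounded in $\|\cdot\|_p$ for every finite $p$ and $x-x'\to0$ in $\P\otimes dt$-measure. Then $\|x-x'\|_p\to0$ for every finite $p$, by uniform integrability. Such relations can be added and multiplied, by H\"older's inequality.

Set $\xi_i=\Delta_n^{-1/2}\Delta_i^nB$ and $\eta_i=\Delta_n^{-1/2}\Delta_i^n\BL$. For a bounded c\`adl\`ag adapted process $H$, let $H^{[n]}$ be the array $(H_{t_{i-1}})_i$. The usual freezing of coefficients (see \cite{JP}) reads
\begin{equation}\label{freeze}
H^{[n]}\approx H,\qquad\Big(\Delta_n^{-1}\int_{t_{i-1}}^{t_i}H_t\,dt\Big)_i\approx H,\qquad\Big(\Delta_n^{-1/2}\int_{t_{i-1}}^{t_i}H_t\,dB_t\Big)_i\approx H\xi,
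\end{equation}
and likewise for $\BL$ and $\eta$. Indeed, the first two arrays are bounded and converge to $H_t$ at every continuity point of the path, hence almost everywhere. For $p\geq2$, the Burkholder--Davis--Gundy and Jensen inequalities bound the $\|\cdot\|_p$-distance from the third array to $H^{[n]}\xi$ by $C_p\|H-H^{[n]}\|_p\to0$.

We need a law of large numbers and a central limit theorem, both proved in Section~\ref{sec:app}.

\begin{lem}\label{lln}
Let $Q$ be a polynomial in two variables whose coefficients are bounded c\`adl\`ag adapted processes. Let $\overline Q$ be the process obtained by integrating $Q$ against the standard Gaussian law on $\mathbb R^2$. If $x$ is any array with $x\approx Q(\xi,\eta)$, then $\int x\to\int\overline Q$ in probability, and $K_nx\approx\overline Q$.
\end{lem}

\begin{lem}\label{clt}
Let $H$ be bounded, c\`adl\`ag and adapted. If $z$ is a martingale array with $z\approx H\xi\eta$, then $S_n(z)\to\cN(0,\int H^2)$ stably.
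\end{lem}

\subsection{Proof of Theorem~\ref{thm} (1)}

The pair $(u_i,y_i)$ is an invertible linear function of $\Delta_i^nX$ that does not involve the parameters. By \eqref{reg}, $u_i$ and $\eps_i=y_i-\beta(\vartheta)u_i$ are independent centred Gaussian variables, with variances $A=\Delta_n^{-1}\int_{t_{i-1}}^{t_i}a_t^2\,dt$ and $\mu$. With dots denoting derivatives along a path of parameters, the score of the path is therefore
\[
\dot\beta\,\frac{u_i\eps_i}{\mu}+\dot A\,\frac{u_i^2-A}{2A^2}+\dot\mu\,\frac{\eps_i^2-\mu}{2\mu^2}.
\]
The score for $\vartheta$ has $\dot\beta=\beta'(\vartheta)$ and $\dot\mu=0$. By \eqref{score}, it equals $\widetilde\ell^{\,i}_{\vartheta,\mu}$ plus a multiple of $u_i^2-A$. Nuisance scores have $\dot\beta=0$. They are even in $\eps_i$, hence orthogonal to $\widetilde\ell^{\,i}_{\vartheta,\mu}$, which is odd.

It remains to see that $u_i^2-A$ lies in the span of the nuisance scores. Keep $\sL$ fixed and replace $\sigma^2$ by $(1-s)\sigma^2+s\gamma$, $0\leq s\leq1$, with $\gamma=\tilde c^2$ or $\gamma=c^2$. Both paths stay in $\Sigma(c,\tilde c)$ and have $\dot\mu=0$. Their values of $\dot A$ differ, so one of these values is non-zero. \qed

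\subsection{Proof of Theorem~\ref{thm} (2)}

Let $m_i=\Delta_n^{-1}\int_{t_{i-1}}^{t_i}a_t\,dB_t\int_{t_{i-1}}^{t_i}\sL_t\,d\BL_t$. This is a martingale array because $\langle B,\BL\rangle=0$. Define the array $\rho$ by $u\eps=m+\Delta_n^{1/2}\rho$. From \eqref{reg} and \eqref{freeze},
\begin{equation}\label{approx}
u\approx a\xi,\qquad\eps\approx\sL\eta,\qquad m\approx a\sL\xi\eta,\qquad\rho\approx f\sL\eta+ga\xi .
\end{equation}

\medskip
\noindent{\bf Step 1.} \emph{The preliminary estimator.} We have
\[
\Delta_n^{-1/2}\big(\widehat\beta_n-\beta(\vartheta)\big)=\frac{S_n(m)+\int\rho}{\int u^2}.
\]
The numerator is bounded in $L^2$ by \eqref{iso} and \eqref{approx}. The denominator tends to $\int a^2>0$ in probability by Lemma~\ref{lln}. By \eqref{ols}, both $\theta_n$ and $\theta_n'$ are therefore $\vartheta+O_\P(\Delta_n^{1/2})$. In particular $\tau_n=\max(\theta_n',\varpi_n)\to\vartheta$ in probability.

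\medskip
\noindent{\bf Step 2.} \emph{The weights.} Put $w_i(\theta)=\mathbf 1_{\{i\in\cI_n\}}/\mu_i(\theta)$ and $\widehat w=w(\tau_n)$. By \eqref{freeze}, $(\Delta_n^{-1/2}\Delta_i^nX^j)_i\approx e^{-\vartheta(T_j-t)}\sigma\xi+\sL\eta$. Squaring and applying Lemma~\ref{lln} gives
\[
v^{(j)}\approx e^{-2\vartheta(T_j-t)}\sigma^2+\sL^2,\qquad j=1,2.
\]
Thus \eqref{spot} tends to $\sL^2$ in measure, both for $\theta=\vartheta$ and for $\theta=\tau_n$. The truncation is continuous and fixes $\sL^2$, the weights are bounded by $\tilde c^{-2}$, and $h_n\to0$. Hence
\begin{equation}\label{weights}
w(\vartheta)\approx\sL^{-2}\qquad\text{and}\qquad\widehat w\approx\sL^{-2}.
\end{equation}

\medskip
\noindent{\bf Step 3.} \emph{The leading term.} Let $J=\int a^2/\sL^2>0$. We show that
\begin{equation}\label{lead}
S_n(\widehat wu\eps)=S_n(\widehat wm)+\int\widehat w\rho\ \to\ \cN(0,J)\quad\text{stably}.
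\end{equation}
By \eqref{approx} and \eqref{weights}, $\widehat w\rho\approx\sL^{-2}(f\sL\eta+ga\xi)$, so $\int\widehat w\rho\to0$ in probability by Lemma~\ref{lln}. Next, put $M_n(\theta)=S_n(w(\theta)m)$. For deterministic $\theta$, the weight $w_i(\theta)$ is $\cF_{t_{i-1}}$-measurable, so $w(\theta)m$ is a martingale array. Since $w(\vartheta)m\approx(a/\sL)\xi\eta$, Lemma~\ref{clt} gives $M_n(\vartheta)\to\cN(0,J)$ stably.

We must now replace $\vartheta$ by $\tau_n$, which depends on the whole sample. On $[\vartheta/2,\infty)$ the function $w_i$ is Lipschitz. By \eqref{spot}, its right derivative $w_i'(\theta)$ is $\cF_{t_{i-1}}$-measurable and satisfies $|w_i'(\theta)|\leq C|v_i^{(2)}-v_i^{(1)}|$. Applying \eqref{iso} to $w'(\theta)m$, we obtain for $0<\delta\leq\vartheta/2$
\[
\E\Big[\sup_{|\theta-\vartheta|\leq\delta}|M_n(\theta)-M_n(\vartheta)|\Big]
\leq\int_{\vartheta-\delta}^{\vartheta+\delta}\E\big|S_n(w'(\theta)m)\big|\,d\theta
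\leq2C\delta\,\big\|(v^{(2)}-v^{(1)})m\big\|_2\leq C'\delta,
\]
with $C'$ independent of $n$ and $\delta$. Thus, for $\lambda>0$,
\[
\P\big(|M_n(\tau_n)-M_n(\vartheta)|>\lambda\big)\leq\P(|\tau_n-\vartheta|>\delta)+C'\delta/\lambda .
\]
Let $n\to\infty$ and then $\delta\to0$. As $M_n(\tau_n)=S_n(\widehat wm)$, this proves \eqref{lead}.

\medskip
\noindent{\bf Step 4.} \emph{Conclusion.} With probability tending to $1$ we have $\theta_n>0$. On this event write $D_n=\beta(\theta_n)-\beta(\vartheta)=\beta'(\theta_n^*)(\theta_n-\vartheta)$, with $\theta_n^*$ between $\vartheta$ and $\theta_n$, and set $J_n=\int\widehat w^2u^2(\eps-D_nu)^2$. By \eqref{approx} and \eqref{weights},
\[
\widehat wu^2\approx(a/\sL)^2\xi^2\qquad\text{and}\qquad\widehat w^2u^2\eps^2\approx(a/\sL)^2\xi^2\eta^2 .
\]
By Lemma~\ref{lln}, the integrals of both arrays tend to $J$ in probability. So does $J_n$, because $D_n\to0$ in probability while $\int\widehat w^2u^3\eps$ and $\int\widehat w^2u^4$ are bounded in $L^1$.

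Inserting \eqref{score} and $y-\beta(\theta_n)u=\eps-D_nu$ into the definition of $\widetilde\vartheta_{2,n}$ gives the exact identity
\[
\Delta_n^{-1/2}\big(\widetilde\vartheta_{2,n}-\vartheta\big)
=\frac{S_n(\widehat wu\eps)}{\beta'(\theta_n)J_n}
+\Delta_n^{-1/2}(\theta_n-\vartheta)\Big(1-\frac{\beta'(\theta_n^*)\int\widehat wu^2}{\beta'(\theta_n)J_n}\Big).
\]
The last bracket tends to $0$ in probability, and the factor in front of it is tight by Step~1. By \eqref{lead} and Slutsky's lemma, the right side converges stably to $\cN\big(0,1/(\beta'(\vartheta)^2J)\big)$. Finally,
\[
|\beta'(\vartheta)|\,a_t=\frac{T_2-T_1}{e^{\vartheta T_2}-e^{\vartheta T_1}}\,e^{\vartheta t}\sigma_t,
\]
so that $1/(\beta'(\vartheta)^2J)=\Vopt$. \qed

\section{Appendix}\label{sec:app}

Statements and arguments of the following kind are classical; see Rootz\'en \cite{Roo} and Jacod and Protter \cite{JP} for much more general results. We prove the two special cases directly, so that Theorem~\ref{thm} does not depend on that theory.

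\subsection{Proof of Lemma~\ref{lln}}

The variables $z_i=Q_{t_{i-1}}(\xi_i,\eta_i)-\overline Q_{t_{i-1}}$ form a martingale array with $\E[z_i^2]\leq C$, and $x\approx\overline Q^{[n]}+z$ by \eqref{freeze}. The operator $K_n$ is a sum of shifts with positive weights of total at most $1$. It therefore contracts each $\|\cdot\|_p$, and we may assume $x=\overline Q^{[n]}+z$. By orthogonality,
\[
\E\Big[\Big(\int z\Big)^2\Big]\leq CT\Delta_n\to0\qquad\text{and}\qquad\max_i\E\big[(K_nz)_i^2\big]\leq C\Delta_n/h_n\to0 .
\]
The total weight of $K_n$ tends to $1$ and $h_n\to0$. Hence the bounded arrays $\overline Q^{[n]}$ and $K_n\overline Q^{[n]}$ both converge to $\overline Q_t$ at each continuity point $t\in(0,T)$ of the path. Both claims follow by dominated convergence. \qed

\subsection{Proof of Lemma~\ref{clt}}

The vectors $(\xi_i,\eta_i,\xi_i\eta_i)$ are i.i.d.\ and centred, with identity covariance and a law that does not depend on $n$. Put $W_t^n=\Delta_n^{1/2}\sum_{i:\,t_{i-1}<t}\xi_i\eta_i$. The corresponding sums of the $\xi_i$ and $\eta_i$ converge almost surely to $B_t$ and $\BL_t$. By the classical central limit theorem, the finite-dimensional laws of $(B,\BL,W^n)$ converge to those of $(B,\BL,W)$, where $W$ is a Brownian motion independent of $\cF$.

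Fix $k$ and let $s_l=lT/k$. For bounded Lipschitz $\varphi$, it follows that
\[
\E\big[Y\varphi(W^n_{s_1},\dots,W^n_{s_k})\big]\to\E[Y]\,\E\big[\varphi(W_{s_1},\dots,W_{s_k})\big]
\]
when $Y$ is a bounded continuous function of finitely many values of $(B,\BL)$. By density in $L^1$, this holds for every integrable function $Y$ of $(B,\BL)$. Since $W^n$ is itself a function of $(B,\BL)$, conditioning extends it to every bounded $\cF$-measurable $Y$. Thus $(W^n_{s_l})_l\to(W_{s_l})_l$ stably.

Let $H^{[k]}$ be the step process equal to $H_{s_{l-1}}$ on $[s_{l-1},s_l)$, and consider the martingale array $z^k_i=H^{[k]}_{t_{i-1}}\xi_i\eta_i$. By Slutsky's lemma, as $n\to\infty$,
\[
S_n(z^k)=\sum_{l=1}^kH_{s_{l-1}}\big(W^n_{s_l}-W^n_{s_{l-1}}\big)\to\cN\Big(0,\int(H^{[k]})^2\Big)\quad\text{stably}.
\]
By \eqref{freeze}, $z-z^k\approx(H-H^{[k]})\xi\eta$. Since $\|\xi\eta\|_4^4=9T$, \eqref{iso} and the Cauchy--Schwarz inequality give
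\[
\limsup_{n\to\infty}\E\big[(S_n(z)-S_n(z^k))^2\big]\leq3\sqrt T\,\|H-H^{[k]}\|_4^2 .
\]
As $k\to\infty$, this bound tends to $0$ and $\int(H^{[k]})^2\to\int H^2$ almost surely. Letting $n\to\infty$ and then $k\to\infty$ in the definition of stable convergence proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{BNS} O.~E. Barndorff-Nielsen and N.~Shephard. Econometric analysis of realized covariation: high frequency based covariance, regression, and correlation in financial economics. \emph{Econometrica}, 72:885--925, 2004.

\bibitem{Car} R.~J. Carroll. Adapting for heteroscedasticity in linear models. \emph{Ann. Statist.}, 10:1224--1233, 1982.

\bibitem{FGH} O.~F\'eron, P.~Gruet and M.~Hoffmann. Efficient volatility estimation in a two-factor model. arXiv:1811.10241, 2018.

\bibitem{HJM} D.~Heath, R.~Jarrow and A.~Morton. Bond pricing and the term structure of interest rates: a new methodology for contingent claims valuation. \emph{Econometrica}, 60:77--105, 1992.

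\bibitem{JP} J.~Jacod and P.~Protter. \emph{Discretization of Processes}. Springer, 2012.

\bibitem{KSB} R.~Kiesel, G.~Schindlmayr and R.~H. B\"orger. A two-factor model for the electricity forward market. \emph{Quant. Finance}, 9:279--287, 2009.

\bibitem{LTT} J.~Li, V.~Todorov and G.~Tauchen. Adaptive estimation of continuous-time regression models using high-frequency data. \emph{J. Econometrics}, 200:36--47, 2017.

\bibitem{MZ} P.~A. Mykland and L.~Zhang. ANOVA for diffusions and It\^o processes. \emph{Ann. Statist.}, 34:1931--1963, 2006.

\bibitem{RTT} M.~Rei\ss, V.~Todorov and G.~Tauchen. Nonparametric test for a constant beta between It\^o semi-martingales based on high-frequency data. \emph{Stochastic Process. Appl.}, 125:2955--2988, 2015. arXiv:1403.0349.

\bibitem{Rob} P.~M. Robinson. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica}, 55:875--891, 1987.

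\bibitem{Roo} H.~Rootz\'en. Limit distributions for the error in approximations of stochastic integrals. \emph{Ann. Probab.}, 8:241--251, 1980.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
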